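# A Rate-Optimal Projection Algorithm with Extrapolations from the Past for Gaussian Harker–Pang Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many operator evaluations are needed to solve the Harker–Pang problem, the standard random test problem for variational inequalities, on a box $[0,b]^m$ and with a random constant term. Its condition number grows with the dimension $m$. We prove that, with high probability, it nevertheless satisfies a global error bound with a dimension-free constant. We then analyze a projection algorithm that starts at the origin and uses one operator evaluation per iteration. For every $\delta>0$, with high probability, its relative error is $O((2^{-1/2}+\delta)^n)$ for all $n$, for uniform as well as Gaussian data. When the main matrix is Gaussian, no algorithm making $o(m)$ evaluations has a better rate, even if it is randomized, adaptive and parallel. In that case the complexity of reaching relative accuracy $\varepsilon$ is $(2+o(1))\log_2(1/\varepsilon)$ as $m\to\infty$ and $\varepsilon\to0$ with $\log(1/\varepsilon)=o(m)$.

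**Keywords:** extrapolation from the past, variational inequality, Harker–Pang problem, average-case complexity, error bound, approximate message passing

**AMS subject classifications.** 65K15, 65Y20, 90C33, 60B20

## 1 Introduction

Let $\mathcal C\subset\mathbb R^m$ be closed and convex, and let $F:\mathbb R^m\to\mathbb R^m$ be monotone and $L$-Lipschitz continuous. We consider the variational inequality of finding $x^*\in\mathcal C$ with

$$\langle Fx^*,x-x^*\rangle\ge0,\qquad\forall x\in\mathcal C.\tag{1.1}$$

The extragradient method [16] and the projection and contraction method [15] evaluate $F$ twice per iteration. Extrapolation from the past [22, 12] saves one evaluation by recycling an old value. Shehu and Bai [24] brought this device into the projection and contraction framework. Without its anchoring step, and with a fixed step size, their algorithm PCM-ep is

$$\begin{cases}y_n=P_{\mathcal C}(x_n-\lambda Fy_{n-1}),\\ u_n=y_n+\lambda(Fy_{n-1}-Fy_n),\\ x_{n+1}=u_n-\omega\beta_n(x_n-u_n),\end{cases}\qquad \beta_n=\frac{\max\{\langle u_n-y_n,x_n-u_n\rangle,0\}}{\|x_n-u_n\|^2},\tag{1.2}$$

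where $\beta_n=0$ if $x_n=u_n$.

The purpose of such methods is to lower the total number of evaluations. They are customarily compared on the Harker–Pang problem [14], which in [24] takes the form

$$Fx=Wx+q,\qquad W=A^\top A+B+\operatorname{diag}(\eta_i),\qquad\mathcal C=[0,10]^m.\tag{1.3}$$

The entries of the square matrix $A$, the skew-symmetric matrix $B$ and the vector $q$ are uniform on $(-5,5)$, and the $\eta_i$ are uniform on $(0,2)$.

For (1.3), $L$ is of order $m$, while the modulus of strong monotonicity stays bounded in probability. Worst-case complexity is linear in the ratio of the two [3, 25], which suggests at least of order $m$ iterations per digit. The recent bound of Lee, Ryu and Yun [17], which treats the gradient part of $F$ separately, is still at least of order $\sqrt m$. Polyhedral error bounds also give linear convergence [27], with instance-dependent constants. Yet the iteration count reported in [24] rises only from 1029 to 1124 as $m$ grows from 1000 to 8000. Two questions follow. *Why does the dimension hardly matter? And how many evaluations does the problem really require?*

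For unconstrained random quadratics, average-case rates of Krylov and momentum methods are well understood [10, 21]. With constraints, the active set depends on the matrix, and the iterates are no longer polynomials in it. Restricted strong convexity gives linear convergence in statistical models with a planted signal, down to the statistical error [2, 20]. Approximate message passing [11] is described exactly by state evolution for a fixed number of iterations [5, 29]. Non-asymptotic versions allow more iterations, but have additive errors that are polynomial in $1/m$ [18]. Convergence of message passing for all time was proved in [8] for a different model with a smooth nonlinearity. As to lower bounds, the optimality theory of [9] concerns a fixed number of iterations with coordinatewise updates. Bounds for arbitrary algorithms, such as [6], concern unconstrained problems and do not identify the exact rate.

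**Our Contributions.** We allow $A$ to have $p$ rows, where $m/(2p)\to\gamma\in(0,1)$, so that (1.3) is the case $\gamma=1/2$. The following results hold with probability tending to one under Assumption 3.1, which covers (1.3).

- **Dimension-free error bound:** We prove that $\langle Fx,x-x^*\rangle\ge cL\|x-x^*\|^2$ on all of $\mathcal C$, with $c$ independent of $m$. In particular, (1.2) with a fixed admissible step $\mu/L$ converges at a dimension-free linear rate.
- **Sharp rate for all iterations:** A message passing iteration, started at the origin and using one evaluation and one projection per step, has relative error $O((\sqrt\gamma+\delta)^n)$ for all $n$ simultaneously. There is no error floor.
- **Matching lower bound:** If $A$ is Gaussian, every algorithm making at most a small multiple of $m$ evaluations has relative error $\Omega((\sqrt\gamma-\delta)^n)$ after $n$ rounds of evaluations. No span condition or other structure is assumed.

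Thus, for square Gaussian $A$, each bit of accuracy asymptotically costs two evaluations. To the best of our knowledge, the optimal linear rate among all algorithms has not previously been determined for a random variational inequality with active constraints.

**Outline.** Section 2 collects the probabilistic tools. Section 3 contains the algorithm, the error bound, the convergence analysis and the lower bound. Section 4 compares the results with the experiments of [24], and Section 5 concludes.

## 2 Preliminaries

Throughout, $m\to\infty$, $m/(2p)\to\gamma\in(0,1)$ and $\rho:=\sqrt\gamma$. An event holds *with high probability* (w.h.p.) if its probability tends to one. For an index set $S$, we write $x_S$, $G_S$ and $M_{SS}$ for the corresponding subvector, column submatrix and principal submatrix. The symbols $P_S$ and $P_V$ denote the orthogonal projections onto the coordinates in $S$ and onto a subspace $V$. We put

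$$\mathcal S:=\big\{S\subset\{1,\dots,m\}:\ \big||S|-m/2\big|\le m^{2/3}\big\}.$$

**Definition 2.1** *A law on $\mathbb R$ is* regular *if it has a bounded density and is the law of $\psi(g)$, where $g$ is standard normal and $\psi$ is odd and Lipschitz continuous.*

Centered uniform and centered normal laws are regular. In this section $G$ is a $p\times m$ matrix such that $\sqrt p\,G$ has independent entries with a fixed regular law of variance one. The letters $c,K$ denote positive constants that depend only on $\gamma$ and the laws involved. They may change from line to line.

**Lemma 2.1** *The following facts are known.*

*(a) [28] If $f$ is 1-Lipschitz for the Frobenius norm, then $\mathbb P(|f(G)-\mathbb Ef(G)|>t)\le2e^{-cpt^2}$. Moreover, $\mathbb E\|G\|\le K$.*

*(b) [4] If $T$ is deterministic and $|T|/p\to\gamma'\in(0,1)$, the extreme singular values of $G_T$ converge in probability to $1\pm\sqrt{\gamma'}$. The spectral distribution of $G_T^\top G_T$ converges to the Marchenko–Pastur law $\nu_{\gamma'}$.*

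*(c) [23] Let $X$ have independent coordinates with densities bounded by a constant. If a matrix $N$ has $k$ rows and $k$ singular values that are at least $s>0$, then $\mathbb P(\|NX\|\le t\sqrt k)\le(Kt/s)^k$.*

*(d) [28] For $t\le1$, the unit sphere of $\mathbb R^k$ has a $t$-net with at most $(3/t)^k$ points. The norm of a symmetric matrix $N$ is at most twice the maximum of $|\langle Nv,v\rangle|$ over a $1/4$-net.*

*(e) [19, Section 3.2] Let $\Gamma\in\mathbb R^{N\times d}$, $N\ge d$, and $g\in\mathbb R^N$ have independent centered normal entries of equal variance. Then $\|(\Gamma^\top\Gamma)^{-1}\Gamma^\top g\|^2$ is distributed as a ratio $\chi^2_d/\chi^2_{N-d+1}$ of independent variables.*

The next lemma is a special case of state evolution, proved in [5] for Gaussian matrices and in [29] for matrices with general independent entries.

**Lemma 2.2** *Let $\tilde q\in\mathbb R^m$ be independent of $G$, with independent coordinates distributed as a regular variable $Q$. Define centered jointly normal variables $Z_j$, independent of $Q$, by*

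$$Z_0=0,\qquad X_j=(Z_{j-1}-Q)_+,\qquad\mathbb EZ_jZ_l=2\gamma\,\mathbb EX_jX_l\quad(j,l\ge1).$$

*Let $y_0=0$, $v_0=0$ and*

$$x_j=(v_{j-1}-\tilde q)_+,\qquad y_j=Gx_j+\gamma y_{j-1},\qquad v_j=x_j-G^\top y_j.\tag{2.1}$$

*Then $\|v_j-v_{j-1}\|^2/m\to\mathbb E(Z_j-Z_{j-1})^2$ in probability for every fixed $j\ge1$.*

The general theorem prescribes $2\gamma\,\mathbb P(Z_{j-1}>Q)$ as the coefficient of $y_{j-1}$, and this equals $\gamma$ by symmetry. It also requires nonsingular covariance matrices, which follows by induction. Indeed, if $(Z_1,\dots,Z_j)$ is nondegenerate, then $X_{j+1}$ is not a function of $(Q,Z_1,\dots,Z_{j-1})$, whereas $X_1,\dots,X_j$ are.

**Lemma 2.3** *For every $\beta>0$ there is $c_0\in(0,1)$ with the following property for large $m$. A fixed $N\times k$ submatrix $\Gamma$ of $G$ with $N-k\ge\beta m$ has all its singular values in $[c_0,1/c_0]$, except with probability at most $8^{-m}$.*

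Proof. By Lemma 2.1(a), there is $K_0\ge1$ with $\mathbb P(\|\Gamma\|>K_0)\le9^{-m}$. For a unit vector $v$, Lemma 2.1(c) gives $\mathbb P(\|\Gamma v\|\le2t)\le(K_\beta t)^N$ with $K_\beta\ge1$. Use a $(t/K_0)$-net. The probability that $\|\Gamma\|\le K_0$ and some singular value is below $t<1$ is at most

$$(3K_0/t)^k(K_\beta t)^N\le(3K_0K_\beta)^p\,t^{\beta m}.$$

This is at most $9^{-m}$ for small $t$. □

Fix $\theta$ with $1/2<\theta<\min\{1,1/(2\gamma)\}$. A union bound over supports shows that w.h.p.

$$\|G\|\le K,\qquad\|Gv\|\ge c\|v\|\quad\text{for every $v$ with at most $\theta m$ nonzero entries}.\tag{2.2}$$

Define polynomials by

$$\varphi_{-1}=0,\quad\varphi_0=1,\quad\varphi_{j+1}(t)=(1+\gamma-t)\varphi_j(t)-\gamma\varphi_{j-1}(t),\qquad\pi_j=\varphi_j-\gamma\varphi_{j-1}.$$

The $\pi_j$ satisfy the same recursion for $j\ge1$, with $\pi_0=1$ and $\pi_1=1-t$. Substitute $t=1+\gamma-2\rho\cos\vartheta$ with $\vartheta\in[0,\pi]$. Then

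$$\varphi_j=\rho^j\frac{\sin(j+1)\vartheta}{\sin\vartheta},\qquad\frac1t=\sum_{l\ge0}\varphi_l(t),\qquad d\nu_\gamma=\frac{2\sin^2\vartheta}{\pi t}\,d\vartheta.$$

Orthogonality of the sines gives $\int\varphi_j\,d\nu_\gamma=\gamma^j$. Hence

$$|\varphi_j|\le(j+1)\rho^j\ \text{ on }[(1-\rho)^2,(1+\rho)^2],\qquad\int\pi_j\,d\nu_\gamma=0\quad(j\ge1).\tag{2.3}$$

**Lemma 2.4** *For every $k\ge1$ and $\varepsilon>0$ there is $a>0$ such that, for each $S\in\mathcal S$, the following holds with probability tending to one uniformly in $S$. For all $I$ with $|I|\le am$ and all $1\le j\le k$, the matrix $H=G_T^\top G_T$, where $T=S\cup I$, satisfies*

$$\|\varphi_j(H)\|\le(j+1)\rho^j+\varepsilon,\qquad\|\pi_j(H)_{II}\|\le\varepsilon.$$

Proof. Fix $I$. If $a$ is small and $m$ is large, $|T|/p$ is as close to $\gamma$ as we wish. Extreme singular values are 1-Lipschitz. By Lemma 2.1(a),(b) and (2.3), the first inequality and the bound $\|G_T\|\le3$ therefore fail with probability at most $4e^{-c'm}$. Here $c'>0$ depends on $k$ and $\varepsilon$, but not on $a$.

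Let $\widehat G$ be the Frobenius projection of $G_T$ onto the operator norm ball of radius 3, and let $\widehat H=\widehat G^\top\widehat G$. The law of $\widehat H$ is invariant under conjugation by signed permutations, so $\mathbb E\pi_j(\widehat H)$ is a multiple of the identity. This multiple is the expected normalized trace. By Lemma 2.1(b) and (2.3), its modulus is at most $\varepsilon/4$ for small $a$ and large $m$.

For a unit vector $v$, the quantity $\langle\pi_j(\widehat H)v,v\rangle$ is a Lipschitz function of $G$, with a constant depending only on $j$. After decreasing $c'$, its modulus exceeds $\varepsilon/2$ with probability at most $2e^{-c'm}$. Take a union bound over $j$, over a $1/4$-net of unit vectors supported on $I$, and over the at most $(e/a)^{am}$ sets $I$. The total failure probability is at most $6k(12e/a)^{am}e^{-c'm}$, which tends to zero for small $a$. □

## 3 Main Results

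We state the model and the algorithm, and then prove the error bound, the rate of convergence and its optimality.

### 3.1 The Proposed Algorithm

**Assumption 3.1** *Let $\mathcal C=[0,b]^m$ with a fixed $b>0$, or let $\mathcal C=\mathbb R^m_+$. Let $Fx=Wx+q$ with $W=A^\top A+R$ and $L=\|W\|$, where $A$, $R$, $q$ are independent and satisfy the following conditions.*

*(i) $A$ is a $p\times m$ matrix, $m/(2p)\to\gamma\in(0,1)$, whose entries are independent with a fixed regular law of variance $\sigma^2$.*

*(ii) The coordinates of $q$ are independent with a fixed regular law.*

*(iii) $\langle Rx,x\rangle\ge0$ for all $x$, and $\|R\|/m\to0$ in probability. For every diagonal matrix $\Sigma$ of signs, $\Sigma R\Sigma$ has the law of $R$.*

Problem (1.3) satisfies this assumption with $\gamma=1/2$, $\sigma^2=25/3$ and $R=B+\operatorname{diag}(\eta_i)$, since $\|B\|=O(\sqrt m)$ w.h.p.

**Algorithm 3.1**

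**Initialization.** *Set $\lambda=1/(\sigma^2p)$, $x_0=0$ and $h_0=Fx_0/(1-\gamma)$.*

**Iterative Step.** *Given $x_n$ and $h_n$, compute*

$$\begin{cases}x_{n+1}=P_{\mathcal C}(x_n-\lambda h_n),\\ h_{n+1}=Fx_{n+1}+\gamma h_n.\end{cases}\tag{3.1}$$

**Remark 3.1** *(i) Computing $x_n$ takes $n$ evaluations and $n$ projections. For (1.3), the direction is $h_n=Fx_n+\frac12Fx_{n-1}+\frac14Fx_{n-2}+\cdots$, and $\lambda L\to4$. This step is far outside the usual worst-case range.*

*(ii) The recursion is the approximate message passing iteration of Donoho, Maleki and Montanari [11], written in terms of $F$ and with its memory coefficient frozen. Without constraints it is Polyak's heavy ball method. What is new here is its analysis for all $n$ and its optimality.*

In the proofs we replace $x$ by $\sigma^2p\,x$. With $G=A/(\sigma\sqrt p)$ and $E=R/(\sigma^2p)$, this gives

$$Fx=Mx+q,\qquad M=G^\top G+E,\qquad\lambda=1,\tag{3.2}$$

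and the upper bound of the box becomes $b\sigma^2p$. We have $\|E\|\to0$ in probability. Also, w.h.p. $\|M\|\le K$ and $\|q\|\le K\sqrt m$.

### 3.2 A Dimension-Free Error Bound

For $S\in\mathcal S$ and large $m$, the matrix $G_S$ has full column rank almost surely, so $M_{SS}$ is invertible. Define $z^S\in\mathbb R^m$ by

$$(MP_S-P_{S^c})z^S=-q.\tag{3.3}$$

If $z^S>0$, then $P_Sz^S$ solves (1.1) on $\mathbb R_+^m$, and $F(P_Sz^S)=P_{S^c}z^S$.

A *sign change* is a map $(G,E,q)\mapsto(G\Sigma,\Sigma E\Sigma,\Sigma q)$. The next lemma lets us treat the support of the solution as a fixed set. Its idea comes from the average-case analysis of pivoting methods [1, 26].

**Lemma 3.1** *Let Assumption 3.1 hold. Let $\mathcal E_S$, $S\in\mathcal S$, be events invariant under sign changes, with $\min_S\mathbb P(\mathcal E_S)\to1$. Then w.h.p. exactly one $S\in\mathcal S$ satisfies $z^S>0$, and $\mathcal E_S$ occurs for this $S$.*

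Proof. A sign change preserves the law of the data and maps $z^S$ to $\Sigma z^S$. Almost surely no coordinate of $z^S$ vanishes. Hence

$$\mathbb P(\{z^S>0\}\cap\mathcal E_S)=2^{-m}\mathbb P(\mathcal E_S).$$

Suppose that $z^S>0$ and $z^{S'}>0$, and let $x,x'$ be the corresponding solutions. Monotonicity gives

$$0\le\langle Fx-Fx',x-x'\rangle=-\langle Fx,x'\rangle-\langle Fx',x\rangle,$$

which forces $S=S'$. The events are thus disjoint, and their probabilities sum to at least $2^{-m}|\mathcal S|\min_S\mathbb P(\mathcal E_S)\to1$. □

We denote this set by $S_*$ and write $z=z^{S_*}$, $x^*=P_{S_*}z$ and $s^*=Fx^*$.

**Lemma 3.2** *Let Assumption 3.1 hold. For every $a\in(0,1)$ there is $\tau>0$ such that w.h.p.*

$$\|z_I\|\ge\tau\sqrt m\qquad\text{whenever }|I|\ge am.\tag{3.4}$$

*Moreover, in the scaling (3.2), w.h.p. $c\sqrt m\le\|x^*\|\le K\sqrt m$ and $\|s^*\|\le K\sqrt m$.*

Proof. Fix $S\in\mathcal S$ and condition on $M$, with $\|M\|\le K$. All singular values of $(MP_S-P_{S^c})^{-1}$ are at least $1/(K+1)$, and the same holds for any selection of its rows. For $|I|=\lceil am\rceil$, Lemma 2.1(c) gives

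$$\mathbb P(\|z^S_I\|\le\tau\sqrt m)\le(K\tau/\sqrt a)^{|I|}\le4^{-m}$$

if $\tau$ is small. A union bound over $I$ and Lemma 3.1 prove (3.4). The choice $a=1/3$, $I=S_*$ gives $\|x^*\|\ge c\sqrt m$. Finally, (2.2) yields $c\|x^*\|^2\le\langle Mx^*,x^*\rangle=-\langle q,x^*\rangle$, from which the upper bounds follow. □

Since $b\sigma^2p$ is of order $m$, the point $x^*$ lies in the box w.h.p., and so it solves (1.1) there as well.

**Theorem 3.1** *Let Assumption 3.1 hold. There is $c>0$, independent of $m$, such that w.h.p.*

$$\langle Fx,x-x^*\rangle\ge cL\|x-x^*\|^2,\qquad\forall x\in\mathbb R^m_+.\tag{3.5}$$

*In particular, $x^*$ is the only solution of (1.1).*

Proof. We use the scaling (3.2), in which $L\le K$. Let $k=\lceil(\theta-1/2)m/3\rceil$.

*Step 1.* Let $S\in\mathcal S$. Suppose that $s\ge0$ vanishes on $S$ and that, for a constant $\tau>0$,

$$\|s_I\|\ge\tau\sqrt m\qquad\text{for all }I\subset S^c\text{ with }|I|=k.\tag{3.6}$$

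We claim that, on the event (2.2),

$$\|d\|\le K\big(\|Gd\|+\langle s,d\rangle/\sqrt m\big)\qquad\text{whenever }d_{S^c}\ge0.\tag{3.7}$$

We use a splitting familiar from compressed sensing [7]. By (3.6), the set $J=\{i:s_i\ge\tau\}$ misses fewer than $k$ elements of $S^c$. Let $T$ consist of $J^c$ and the indices of the $k$ largest entries of $d_J$. Then $|T|\le\theta m$ for large $m$, and

$$\|d_{T^c}\|\le\frac{\|d_J\|_1}{\sqrt k}\le\frac{\langle s,d\rangle}{\tau\sqrt k}.$$

By (2.2), $c\|d_T\|\le\|Gd\|+K\|d_{T^c}\|$. This proves (3.7).

*Step 2.* We show that w.h.p.

$$\|x\|\le K\|Gx\|,\qquad\forall x\ge0.\tag{3.8}$$

For Gaussian matrices this is a case of Gordon's theorem [13]. In general, let $\xi\in\mathbb R^p$ be an independent standard normal vector, and consider the auxiliary data $(G,0,G^\top\xi)$. For these data, (3.3) gives $P_{S^c}z^S=G^\top\Pi_S\xi$, where $\Pi_S$ projects onto the orthogonal complement of the range of $G_S$.

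Almost surely, each coordinate of $z^S$ is a nonzero linear functional of $\xi$. The law of the auxiliary data is invariant under sign changes. So the proof of Lemma 3.1 applies to them.

If $I\subset S^c$ and $|I|=k$, then (2.2) gives

$$\|\Pi_SG_Iv\|=\min_u\|G_Iv+G_Su\|\ge c\|v\|.$$

As in Lemma 3.2, we apply Lemma 2.1(c), now to $\xi$, followed by a union bound and Lemma 3.1. We obtain w.h.p. a set $S\in\mathcal S$ for which $s=G^\top\Pi_S\xi$ is nonnegative and satisfies (3.6). Since $\langle s,x\rangle\le\|\xi\|\|Gx\|\le K\sqrt m\|Gx\|$ w.h.p., (3.7) implies (3.8).

*Step 3.* Let $x\ge0$ and $d=x-x^*$. Then $d\ge0$ outside $S_*$, and

$$\langle Fx,d\rangle\ge\|Gd\|^2+\langle s^*,d\rangle,\qquad\langle s^*,d\rangle\ge0.$$

By (3.8) and Lemma 3.2, $\|d\|\le K_1\|Gd\|+K_1\sqrt m$ for a constant $K_1$. If $\|d\|\ge2K_1\sqrt m$, then $\|d\|\le2K_1\|Gd\|$, and (3.5) follows. Otherwise apply (3.7) with $s=s^*$, as (3.4) permits, and multiply by $\|d\|$:

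$$\|d\|^2\le K\|Gd\|\|d\|+K\langle s^*,d\rangle.$$

Young's inequality gives $\|d\|^2\le K(\|Gd\|^2+\langle s^*,d\rangle)$, which completes the proof. □

**Corollary 3.1** *Let Assumption 3.1 hold. Fix $\zeta>0$, $0<\mu<\sqrt{\zeta/(4\zeta+2)}$ and $0<\omega<2/(2+\zeta)$. There are $K'>0$ and $\varrho<1$, independent of $m$, such that w.h.p. the scheme (1.2) with $\lambda=\mu/L$ satisfies $\|x_n-x^*\|\le K'\varrho^n\|x_0-x^*\|$ for all $n$ and all $y_{-1}=x_0\in\mathcal C$.*

Proof. The projection inequality and (3.5) give $\langle x_n-u_n,y_n-x^*\rangle\ge c\mu\|y_n-x^*\|^2$. Since $\|u_n-y_n\|\le\mu\|y_n-y_{n-1}\|$, it follows that

$$\|u_n-x^*\|^2\le\|x_n-x^*\|^2-\|x_n-y_n\|^2+\mu^2\|y_n-y_{n-1}\|^2-2c\mu\|y_n-x^*\|^2.$$

Put $t_n=(1+\zeta)\|x_n-u_{n-1}\|^2+(1+1/\zeta)\mu^2\|y_{n-1}-y_{n-2}\|^2$. By [24, Theorem 3.1 and (3.17)],

$$\|x_{n+1}-x^*\|^2\le\|u_n-x^*\|^2-\frac{2-\omega}{\omega}\|x_{n+1}-u_n\|^2,\qquad\|x_n-y_n\|^2\ge\frac12\|y_n-y_{n-1}\|^2-t_n.$$

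The potential $a_n=\|x_n-x^*\|^2+t_n$ of [24] therefore satisfies, for some $c'>0$ independent of $m$,

$$a_{n+1}\le a_n-c'\big(\|y_n-x^*\|^2+\|y_n-y_{n-1}\|^2+\|x_{n+1}-u_n\|^2\big).$$

By the triangle inequality, the bracket is at least a constant multiple of $a_{n+1}$. Also, $a_1$ is at most a constant multiple of $\|x_0-x^*\|^2$. The claim follows. □

### 3.3 Linear Convergence Analysis

We first study (3.1) on the orthant, in the scaling (3.2). Its fixed point is $(x^*,h^*)$ with $h^*=s^*/(1-\gamma)$. Put

$$d_n=x_n-x^*,\qquad e_n=h_n-h^*,\qquad\Delta_n=\|d_n\|+\|e_n\|,\qquad u^*=x^*-h^*.$$

Then

$$d_{n+1}=(u^*+d_n-e_n)_+-(u^*)_+,\qquad e_{n+1}=Md_{n+1}+\gamma e_n.\tag{3.9}$$

In particular, w.h.p. $\Delta_0\le K\sqrt m$ and $\Delta_{n+1}\le K\Delta_n$ for all $n$.

**Lemma 3.3** *Let Assumption 3.1 hold. For every $r>0$ there is $n_0$, independent of $m$, such that w.h.p. $\Delta_{n_0}\le r\sqrt m$.*

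Proof. If $E=0$, the iteration is (2.1) with $\tilde q=q/(1-\gamma)$ and $h_n=\tilde q+G^\top y_n=\tilde q+x_n-v_n$. For real $s,t$ we have

$$(s_+-t_+)^2+((-s)_+-(-t)_+)^2\le(s-t)^2.$$

The law of $(Q,Z_1,Z_2,\dots)$ is symmetric, so

$$\mathbb E(Z_{n+1}-Z_n)^2=2\gamma\,\mathbb E(X_{n+1}-X_n)^2\le\gamma\,\mathbb E(Z_n-Z_{n-1})^2.$$

By Lemma 2.2, for each fixed $n\ge2$, w.h.p.

$$\|x_n-x_{n-1}\|+\|h_n-h_{n-1}\|\le K\rho^n\sqrt m,\tag{3.10}$$

with $K$ independent of $n$. Restoring $E$ changes the first $n$ iterates by at most $K^n\|E\|\sqrt m=o(\sqrt m)$, so (3.10) remains valid.

The projection inequality gives $\langle h_{n-1},d_n\rangle\le\|x_n-x_{n-1}\|\|d_n\|$. Also, $Fx_n=(1-\gamma)h_{n-1}+(h_n-h_{n-1})$. Theorem 3.1 and (3.10) now yield $\|d_n\|\le K\rho^n\sqrt m$. Finally, $(1-\gamma)e_n=Md_n-\gamma(h_n-h_{n-1})$. Hence $\Delta_n\le K\rho^n\sqrt m$, and it suffices to take $n$ large. □

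At distance $r\sqrt m$ the iteration need not be linear, because a small proportion of the constraints may still switch on and off. The next lemma allows these switches to be arbitrary. By Lemma 2.4, a disturbance on a small set of coordinates has almost no later effect on that same set, so it cannot reinforce itself.

**Lemma 3.4** *Let Assumption 3.1 hold. There is a constant $K_2$ with the following property. For every $k\ge1$ there is $r>0$ such that w.h.p., for all $n$,*

$$\Delta_n\le r\sqrt m\quad\Longrightarrow\quad\Delta_{n+k}\le K_2k^3\rho^k\Delta_n.$$

Proof. The events in Lemma 2.4 are invariant under sign changes, and $\|E\|\to0$ in probability. By Lemma 3.1, there is $a\in(0,1)$ such that w.h.p.

$$\|\varphi_j(M_{TT})\|\le2(j+1)\rho^j,\qquad\|\pi_j(M_{TT})_{II}\|\le\frac{\rho^j}{2k}\qquad(1\le j\le k)\tag{3.11}$$

for all $|I|\le am$, where $T=S_*\cup I$. It follows that $\|\pi_j(M_{TT})\|\le4(j+1)\rho^j$ for $0\le j\le k$. Take $\tau$ from (3.4) for this $a$. The rest of the proof is deterministic and applies to every trajectory of (3.9), so we may set $n=0$.

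Let $I$ be the set of indices $i$ such that $|(d_j-e_j)_i|\ge z_i$ for some $0\le j<k$. Then

$$\|z_I\|^2\le\sum_{j<k}\Delta_j^2\le kK^{2k}r^2m<\tau^2m$$

if $r$ is small. Hence $|I|<am$.

Since $|u_i^*|\ge z_i$, the vectors $u^*+d_j-e_j$ and $u^*$ have the same signs outside $I$. So $d_1,\dots,d_k$ are supported on $T$. For $1\le j\le k$, the restriction of (3.9) to $T$ reads

$$d_j=(d_{j-1}-e_{j-1})_T+f_j,\qquad(e_j)_T=M_{TT}d_j+\gamma(e_{j-1})_T,$$

where $f_j$ is supported on $I$. The positive part is nondecreasing and 1-Lipschitz, so $\|f_j\|\le\|(d_{j-1}-e_{j-1})_I\|$.

Solving this linear recursion gives

$$d_j=g_j+\sum_{l=1}^j\pi_{j-l}(M_{TT})f_l,\qquad g_j=\varphi_{j-1}(M_{TT})(d_0-e_0)_T-\gamma\varphi_{j-2}(M_{TT})(d_0)_T.\tag{3.12}$$

By (3.11), $\|g_j\|\le4k\rho^{j-1}\Delta_0$. As $(d_{j-1}-e_{j-1})_T=d_j-f_j$, we obtain

$$\|f_j\|\le\|g_j\|+\sum_{l<j}\|\pi_{j-l}(M_{TT})_{II}\|\,\|f_l\|\le4k\rho^{j-1}\Delta_0+\frac1{2k}\sum_{l<j}\rho^{j-l}\|f_l\|.$$

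Induction gives $\|f_j\|\le8k\rho^{j-1}\Delta_0$. Then (3.12) yields $\|d_j\|\le36k^3\rho^{j-1}\Delta_0$ for $1\le j\le k$. Finally,

$$e_k=\gamma^ke_0+\sum_{j=1}^k\gamma^{k-j}Md_j.$$

Since $\gamma=\rho^2$, this has norm at most $Kk^3\rho^k\Delta_0$, with $K$ independent of $k$. □

**Theorem 3.2** *Let Assumption 3.1 hold and let $\{x_n\}$ be generated by Algorithm 3.1. For every $\delta>0$ there is $K_\delta$, independent of $m$, such that w.h.p.*

$$\|x_n-x^*\|\le K_\delta(\sqrt\gamma+\delta)^n\|x^*\|\qquad\text{for all }n\ge0.$$

Proof. We may assume $\rho+\delta<1$. Choose $k$ with $K_2k^3\rho^k\le(\rho+\delta)^k$, then $r$ from Lemma 3.4, and then $n_0$ from Lemma 3.3. By induction, w.h.p.

$$\Delta_{n_0+jk}\le(\rho+\delta)^{jk}r\sqrt m\qquad\text{for all }j\ge0.$$

The bounds $\Delta_0\le K\sqrt m$ and $\Delta_{n+1}\le K\Delta_n$ cover the remaining indices. Since $\|x^*\|\ge c\sqrt m$, this proves the result on the orthant.

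All these iterates have norm $O(\sqrt m)$, uniformly in $n$. For large $m$ they never reach the upper bound $b\sigma^2p$, so they are also the iterates on the box. □

### 3.4 A Matching Lower Bound

We now allow any measurable, possibly randomized, algorithm. It is given $\mathcal C$, $q$, $R$ and the law of $A$. In each *round* it submits finitely many points of $\mathbb R^m$, chosen using all earlier answers, and receives the values of $F$ at them. An output produced after $n$ rounds is counted as a point submitted in round $n+1$.

**Theorem 3.3** *Let Assumption 3.1 hold with Gaussian $A$. For every $\delta\in(0,\sqrt\gamma)$ there are $a,\kappa>0$, independent of $m$, with the following property. If an algorithm submits at most $am$ points in total, then w.h.p., for every $n\ge0$, every point $x$ submitted in round $n+1$ satisfies*

$$\|x-x^*\|\ge\kappa(\sqrt\gamma-\delta)^n\|x^*\|.$$

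*The probability tends to one uniformly over such algorithms.*

Proof. We use the scaling (3.2). We will choose $\varepsilon>0$ small in terms of $\delta$, and then $a$ small in terms of $\varepsilon$. The constants $c$, $K$ and those in $O(\cdot)$ depend only on $\gamma$. Condition on $q$, on the random seed of the algorithm, and on $E$ with $\|E\|\le\varepsilon$. Add empty rounds after the last one.

An algorithm need not respect sign changes, so Lemma 3.1 cannot be used to fix the support. We prove instead an estimate for each fixed $S\in\mathcal S$ that fails with probability $o(2^{-m})$. Fix $S$, condition also on $G_{S^c}$, and put

$$\Gamma=G_S,\qquad x^S=-M_{SS}^{-1}q_S\in\mathbb R^S.$$

*Step 1: the available information.* Consider the points $x$ submitted in the first $n$ rounds. Let $V_n\subset\mathbb R^S$ be the span of their parts $x_S$. Let $U_n\subset\mathbb R^p$ be the span of the vectors $\Gamma x_S$ and $G_{S^c}x_{S^c}$. Let $\mathcal F_n$ record the action of $\Gamma$ on $V_j$ and of $\Gamma^\top$ on $U_j$ for $j\le n$.

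These data determine the answers of the first $n$ rounds, and hence $V_{n+1}$. Therefore

$$Y_n=V_{n+1}+\Gamma^\top U_n+E_{SS}V_n+\operatorname{span}\{q_S\}$$

is $\mathcal F_n$-measurable. For large $m$, $\dim U_n\le2am$ and $\dim Y_n\le5am$.

Each recorded number is a linear functional of $\Gamma$, chosen on the basis of earlier ones. By successive Gaussian conditioning, as in [5, 6], the block of $\Gamma$ from $V_n^\perp$ to $U_n^\perp$ still has independent $N(0,1/p)$ entries given $\mathcal F_n$. Since $\Gamma V_n\subset U_n$, we also have

$$P_{U_n^\perp}\Gamma=P_{U_n^\perp}\Gamma P_{V_n^\perp}.\tag{3.13}$$

Let $\Gamma_1$ and $\Gamma_2$ be the restrictions of this block to $Y_n\cap V_n^\perp$ and to $Y_n^\perp$. They are conditionally independent, of sizes $p'\times k$ and $p'\times d'$, where

$$p-2am\le p'\le p,\qquad k\le5am,\qquad|S|-5am\le d'\le|S|.$$

Because $\Gamma^\top U_n\subset Y_n$, the map $\Gamma_2$ is simply the restriction of $\Gamma$ to $Y_n^\perp$. Let $\Pi$ be the projection onto its range, and put

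$$\Theta=(\Gamma_2^\top\Gamma_2)^{-1}\Gamma_2^\top\Gamma_1,\qquad\Xi=\Gamma_1^\top(\mathrm{Id}-\Pi)\Gamma_1.$$

Define the event

$$\mathcal G_n=\Big\{\Big\|\Theta^\top\Theta-\frac\gamma{1-\gamma}\mathrm{Id}\Big\|\le\varepsilon,\quad\|\Xi-(1-\gamma)\mathrm{Id}\|\le\varepsilon\Big\}.$$

For a fixed unit vector $v$, the conditional law of $\|\Theta v\|^2$ is $\chi^2_{d'}/\chi^2_{p'-d'+1}$ by Lemma 2.1(e). That of $\langle\Xi v,v\rangle$ is $\chi^2_{p'-d'}/p$. Chi-square concentration and a net of at most $12^{5am}$ points give, for small $a$ and large $m$,

$$\mathbb P(\mathcal G_n^c\mid\mathcal F_n)\le e^{-c_\varepsilon m},\qquad c_\varepsilon>0.\tag{3.14}$$

Let $\Omega$ be the event that the singular values of $\Gamma$ lie in $[c_0,1/c_0]$ and that, for every $0\le n\le m$, we have $\|\Pi\Gamma_1v\|\ge c_0\|v\|$ for all $v$. Given $\mathcal F_n$ and $\Gamma_2$, the map $\Pi\Gamma_1$ is a $d'\times k$ Gaussian matrix, and $d'-k\ge m/4$ for small $a$. By Lemma 2.3, there is $c_0$, depending only on $\gamma$, such that

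$$\mathbb P(\Omega^c)\le(m+2)8^{-m}.\tag{3.15}$$

*Step 2: progress in one round.* Let $D_n=\operatorname{dist}(x^S,V_n)$. Decompose

$$w=P_{V_n^\perp}x^S=w_1+w_2,\qquad w_1\in Y_n\cap V_n^\perp,\quad w_2\in Y_n^\perp.$$

Then $D_n=\|w\|$, and $D_{n+1}\ge\|w_2\|$ because $V_{n+1}\subset Y_n$.

Project the equation $(\Gamma^\top\Gamma+E_{SS})x^S+q_S=0$ onto $Y_n^\perp$. By the definition of $Y_n$ and (3.13),

$$\Gamma_2^\top(\Gamma_1w_1+\Gamma_2w_2)=-P_{Y_n^\perp}E_{SS}w.\tag{3.16}$$

On $\Omega$ this gives

$$w_2=-\Theta w_1+O(\varepsilon D_n).\tag{3.17}$$

Since $\Gamma_2\Theta=\Pi\Gamma_1$, we have $\|\Theta w_1\|\ge c_0^2\|w_1\|$ on $\Omega$. For small $\varepsilon$ it follows that

$$D_{n+1}\ge cD_n\qquad\text{on }\Omega.\tag{3.18}$$

On $\Omega\cap\mathcal G_n$, combining (3.17) with $\|w_1\|^2+\|w_2\|^2=D_n^2$ gives

$$\|w_1\|=\big(\sqrt{1-\gamma}+O(\varepsilon)\big)D_n,\qquad D_{n+1}\ge\|w_2\|=(\rho+O(\varepsilon))D_n.\tag{3.19}$$

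*Step 3: an observable substitute for $D_n$.* The events $\mathcal G_n$ depend on the unrevealed part of $\Gamma$, so the bounds (3.14) cannot be multiplied over rounds. We therefore introduce the $\mathcal F_n$-measurable quantities

$$\overline M_n=\Gamma^\top P_{U_n}\Gamma+(1-\gamma)P_{V_n^\perp}+E_{SS},\qquad\bar x_n=-\overline M_n^{-1}q_S,\qquad\Phi_n=\|P_{V_n^\perp}\bar x_n\|.$$

By (3.13), $\|\Gamma v\|^2\le\|P_{U_n}\Gamma v\|^2+\|\Gamma\|^2\|P_{V_n^\perp}v\|^2$. As $E$ is monotone, $\overline M_n$ is almost surely invertible. On $\Omega$, both $\overline M_n^{-1}$ and $M_{SS}^{-1}$ have norm at most $K$. Moreover,

$$M_{SS}-\overline M_n=\big(\Gamma^\top P_{U_n^\perp}\Gamma-(1-\gamma)\mathrm{Id}\big)P_{V_n^\perp},$$

$$\bar x_n-x^S=\overline M_n^{-1}(M_{SS}-\overline M_n)x^S=M_{SS}^{-1}(M_{SS}-\overline M_n)\bar x_n.$$

Thus $\|\bar x_n-x^S\|\le K\min\{D_n,\Phi_n\}$ on $\Omega$, and so

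$$cD_n\le\Phi_n\le KD_n\qquad\text{on }\Omega.\tag{3.20}$$

Since $P_{U_n}\Gamma w_2=0$, the same identities give

$$\overline M_n(\bar x_n-x^S+w_2)=\Gamma^\top P_{U_n^\perp}\Gamma w-(1-\gamma)w_1+E_{SS}w_2.\tag{3.21}$$

The vector $\Gamma^\top P_{U_n^\perp}\Gamma w$ is orthogonal to $V_n$. Its component in $Y_n^\perp$ is $O(\varepsilon D_n)$ by (3.16). On $\Omega$, its remaining component is

$$\Gamma_1^\top(\Gamma_1w_1+\Gamma_2w_2)=\Xi w_1+O(\varepsilon D_n)$$

by (3.17). On $\Omega\cap\mathcal G_n$ the right side of (3.21) is therefore $O(\varepsilon D_n)$. Hence $P_{V_n^\perp}\bar x_n=w_1+O(\varepsilon D_n)$, and $\Phi_n=(\sqrt{1-\gamma}+O(\varepsilon))D_n$.

Apply this at $n$ and at $n+1$, and use (3.19). If $\varepsilon$ is small enough, then for $n<m$,

$$\Phi_{n+1}\ge(\rho-\delta)\Phi_n\qquad\text{on }\Omega\cap\mathcal G_n\cap\mathcal G_{n+1}.\tag{3.22}$$

*Step 4: counting exceptional rounds.* For $n<m$ let

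$$\mathcal B_n=\{\Phi_{n+1}<(\rho-\delta)\Phi_n\}\cap\{\mathbb P(\Omega^c\mid\mathcal F_n)\le2^{-m}\}.$$

This event belongs to $\mathcal F_{n+1}$. By (3.14) and (3.22),

$$\mathbb P(\mathcal B_n\mid\mathcal F_n)\le2e^{-c_\varepsilon m}+2^{-m}.$$

The probability that at least $J$ of these events occur is at most $m^J(2e^{-c_\varepsilon m}+2^{-m})^J$. For a suitable constant $J=J(\varepsilon)$ and large $m$, this is at most $4^{-m}$.

By Doob's maximal inequality and (3.15), the probability that $\mathbb P(\Omega^c\mid\mathcal F_n)>2^{-m}$ for some $n$ is at most $(m+2)4^{-m}$.

Except with probability $O(m4^{-m})$, therefore, $\Omega$ holds and $\Phi_{n+1}\ge(\rho-\delta)\Phi_n$ in all but at most $J$ rounds. In the exceptional rounds, $\Phi_{n+1}\ge c\Phi_n$ by (3.18) and (3.20). Using (3.20) once more, and $D_0=\|x^S\|$, we find $\kappa>0$, independent of $m$ and $S$, such that

$$D_{n+1}\ge\kappa(\rho-\delta)^n\|x^S\|\qquad(0\le n<m).$$

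A union bound makes this valid for all $S\in\mathcal S$ at once, except with probability $O(m2^{-m})$. In particular it holds w.h.p. for $S=S_*$, where $x^S=x^*_S$. A point $x$ submitted in round $n+1$ has $x_S\in V_{n+1}$, so $\|x-x^*\|\ge D_{n+1}$. □

**Corollary 3.2** *Let Assumption 3.1 hold with Gaussian $A$. Let $\varepsilon_m\to0$ with $\log(1/\varepsilon_m)=o(m)$, and put*

$$N_m=\frac{2\log(1/\varepsilon_m)}{\log(1/\gamma)}.$$

*Fix $t\in(0,1)$. After $\lceil(1+t)N_m\rceil$ evaluations, Algorithm 3.1 w.h.p. returns a point $x$ with $\|x-x^*\|\le\varepsilon_m\|x^*\|$. For any algorithm using at most $(1-t)N_m$ evaluations, the probability of returning such a point tends to zero.*

Proof. We have $N_m\to\infty$, $N_m=o(m)$ and $\varepsilon_m=\rho^{N_m}$. Choose $\delta$ such that $(\rho+\delta)^{1+t}<\rho<(\rho-\delta)^{1-t}$, and apply Theorems 3.2 and 3.3. □

**Remark 3.2** *(i) Some restriction on the number of evaluations is necessary in Theorem 3.3, since $m$ evaluations determine $W$. Below the threshold $am$, evaluating many points in parallel does not improve the rate per round.*

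*(ii) The constraints are essential in Theorem 3.1. For the operator (1.3) on $\mathbb R^m$, the best constant in place of $cL$ is the modulus of strong monotonicity, which is of order at most $L/m$. On the box, about half of the coordinates of $x^*$ vanish, and the remaining columns of $A$ form a well-conditioned tall matrix.*

## 4 Comparison with Reported Experiments

We report no new computations. The experiments in [24] stop when $r(x)=\|x-P_{\mathcal C}(x-Fx)\|$ falls below $\mathrm{tol}=10^{-8}$. In the original scaling, $r(x)\le(2+L)\|x-x^*\|$, and $(2+L)\|x^*\|\le K\sqrt m$ w.h.p. By Theorem 3.2, for each $t>0$, Algorithm 3.1 passes this test on problem (1.3), w.h.p., within

$$(2+t)\log_2(\sqrt m/\mathrm{tol})+O_t(1)$$

iterations.

Table 1: Iteration counts reported in [24] and the leading term of the bound for Algorithm 3.1.

| $m$ | 1000 | 2000 | 4000 | 6000 | 8000 |
|---|---|---|---|---|---|
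| PCM, reported | 1278 | 1345 | 1302 | 1402 | 1403 |
| PCM-ep, reported | 1029 | 1050 | 1070 | 1095 | 1124 |
| $2\log_2(\sqrt m/\mathrm{tol})$, rounded | 63 | 64 | 65 | 66 | 66 |

The last row is not a measured count, and it omits constants that we have not estimated. The reported runs start at the all-ones vector, and PCM-ep is run there with an adaptive step and a very small anchor, which Corollary 3.1 does not cover. With these reservations, the nearly constant reported counts agree with Theorem 3.1. The table also suggests that these methods are far from the attainable rate on this problem.

## 5 Conclusion and Discussion

With high probability, the Harker–Pang problem with a random constant term satisfies a global error bound whose constant does not depend on the dimension. Increasing $m$ therefore does not test a method on worse-conditioned instances. A projection algorithm with geometrically weighted past evaluations, started at the origin, converges at the rate $\sqrt\gamma+\delta$ for every $\delta>0$. For Gaussian $A$ and $o(m)$ evaluations, the rate $\sqrt\gamma$ cannot be improved by any algorithm.

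Three questions remain open.

1. **Non-Gaussian lower bounds:** Theorems 3.1 and 3.2 cover the uniform entries of (1.3), but Theorem 3.3 relies on Gaussian conditioning. We have not proved it for uniform entries.
2. **Strong asymmetry:** The proof of Theorem 3.1 needs only $\|R\|=O(m)$. The sharp rate uses $\|R\|=o(m)$, as in (1.3). The optimal rate is not determined here when the skew part is as large as $A^\top A$.
3. **Adaptivity:** Algorithm 3.1 uses the model parameters $\sigma$, $p$ and $\gamma$. It would be useful to obtain the same rate with a rule that estimates them from past evaluations.
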